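# Beeping Small Shortest-Path Trees: A $\sqrt D$ Barrier via Spherical Caps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dufoulon, Emek, and Gelles (ITCS 2023) showed that an $n$-node beeping network of diameter $D$ can mark a shortest-path tree from a source to any set of destinations in $O(D\log^2 n+\log^3 n)$ rounds. Their tree may contain $\Theta(D)$ times as many nodes as the smallest such tree. We determine how far this factor can be improved. For algorithms that run in $(D\log n)^{O(1)}$ rounds, the best approximation ratio, as a function of $D$, is $\sqrt D$ up to $\operatorname{polylog} D$ factors.

Ratio $O(\sqrt{D\log D})$ is attainable within the original round complexity. In contrast, for every constant $\varepsilon\in(0,1/2)$ there is a $\delta>0$ such that ratio $D^{1/2-\varepsilon}$ requires $n^{\delta}$ rounds whenever $\log^{3/\varepsilon} n\le D\le n^\delta$. The proof uses concentration of measure on the sphere to hide a small tree behind collisions. We also show that ratio $n^{o(1)}$ requires $n^{2-o(1)}$ rounds on suitable networks of diameter $n^{o(1)}$, even in the CONGEST model. This is nearly the time needed to learn the whole network.

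## 1 Introduction

A shortest-path tree tells a wireless network which devices must stay on in order to relay traffic between a source and its destinations with minimum delay. Dufoulon, Emek, and Gelles [DEG23] initiated the study of this task in the *beeping model* [CK10]. In each round of this model, a node either beeps or listens, and a listener learns only whether at least one of its neighbors beeped.

Concretely, let $G=(V,E)$ be a connected $n$-node graph of diameter $D$, with a source $s$ and a set $Y$ of destinations. Each node outputs a bit. The nodes that output $1$ should form a tree that consists of shortest paths from $s$ to the destinations. The algorithm of [DEG23] achieves this in $O(D\log^2 n+\log^3 n)$ rounds with high probability (whp), regardless of $|Y|$.

Since the output is a set of nodes, the natural measure of its quality is its size. Every feasible tree is within a factor $D$ of the smallest one, because it has at most $D$ nodes per destination in addition to $s$. The algorithm of [DEG23] does asymptotically no better than this trivial bound. To see this, attach to $s$ disjoint paths $P_0,\dots,P_\ell$ of $\ell$ nodes each. For $1\le i\le\ell$, join a destination $y_i$ to the ends of $P_0$ and $P_i$. The smallest tree has $2\ell+1$ nodes. The algorithm treats the two neighbors of $y_i$ symmetrically, so its tree has $\Omega(\ell^2)$ nodes in expectation.

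How small a tree can a beeping network construct quickly? We first show that the factor $D$ can be reduced almost quadratically at no asymptotic cost in time (the full statement is Theorem 8).

**Theorem 1 (small trees, simplified).** *There is a beeping algorithm with approximation ratio $O(\sqrt{D\log D})$ that runs in $O(D\log^2 n+\log^3 n)$ rounds.*

Our main result is that the exponent $1/2$ is a threshold. For polylogarithmic $D$, crossing it raises the round complexity from polylogarithmic to polynomial in $n$ (the full statement is Theorem 5).

**Theorem 2 (the barrier, simplified).** *For every constant $\varepsilon\in(0,1/2)$ there is a $\delta>0$ such that the following holds for all large $n$ and $\log^{3/\varepsilon}n\le D\le n^\delta$. Every beeping algorithm with ratio $D^{1/2-\varepsilon}$ on $n$-node networks of diameter at most $D$ needs more than $n^\delta$ rounds.*

One may still hope that a moderately polynomial running time buys a nearly optimal tree. When $n$ is known, $O(n^2\log n)$ rounds suffice for all nodes to learn the network and compute an optimal tree locally. Indeed, the nodes can draw identifiers and take turns, starting from $s$. In its turn, a node lists its neighbors by repeated bitwise competitions, and then broadcasts this list and whether it is a destination. Our last result shows that little can be saved over this approach (the full statement is Theorem 7).

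**Theorem 3 (near-quadratic bound, simplified).** *For every constant $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, for all large $n$, ratio $n^\delta$ on $n$-node networks of diameter at most $n^\varepsilon$ requires $n^{2-\varepsilon}$ rounds. This holds even in the CONGEST model.*

### 1.1 Our Techniques

**Where $\sqrt D$ comes from.** The algorithm selects *hubs* about $L$ layers above the destinations, by solving a set cover problem. Connecting every destination to a hub costs $O(L|Y|)$ nodes. The optimal tree spends $L$ nodes on each hub of its own, so connecting our hubs to $s$ costs about $D/L$ times the optimum. The two costs balance at $L\approx\sqrt D$.

**Hiding a tree behind collisions.** The hard network for Theorem 2 has $\Theta(D)$ destinations, many *trunks* of length $\Theta(D)$, and many *branches* of length $\Theta(\sqrt D)$. Trunks start at $s$ and lead to branches. Each branch serves about $\sqrt D$ destinations. We need two properties that pull in opposite directions.

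1. The branches attached to a trunk serve nearly the same destinations. This makes every tree large.
2. Every two fairly large sets, one of trunks and one of branches, are joined by an edge. Consequently, a beep sent over an additional random edge almost always reaches a node that would have heard a beep anyway.

Given both properties, we plant $O(\sqrt D)$ random edges at one trunk. They create a small tree, and the algorithm does not notice them.

To obtain the properties, we identify trunks, branches, and destinations with random points on a high-dimensional sphere. A trunk is joined to the branches within distance $\Theta(\varepsilon)$, and a branch serves a cap around it. The first property holds because nearby caps are almost contained in a slightly larger cap. The second follows from concentration of measure.

**Nesting two equality tests.** Theorem 3 is a reduction from set disjointness. We design a covering gadget in which Alice and Bob each choose an index, and an efficient cover exists only if the two indices agree. The gadget needs far fewer edges between the players than there are indices. Nesting one copy inside another compares *pairs* of indices, which lets us encode almost $n^2$ input bits across a small cut.

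### 1.2 Additional Related Work

Asher et al. [ADDRS25] study the sequential problem of minimizing the number of non-destinations in a shortest-path tree. They prove that it is NP-hard and reduce it to directed Steiner tree. Hardness of approximation is shown in [SH26]. An $\alpha$-approximation for their objective is also one for ours, so our lower bounds apply to their objective too. Our bounds are unconditional and allow unlimited local computation. A square-root gap of a different kind, for the flow relaxation of directed Steiner tree, is due to Zosin and Khuller [ZK02]; see also [LL22].

The closest distributed lower bounds that we know of are those of Bachrach et al. [BCD+19] in the CONGEST model. They prove an $\tilde\Omega(n^2)$ bound for exact Steiner tree. For approximating directed Steiner tree within a small constant times $\varepsilon\log n$, they prove an $\Omega(n^{1-\varepsilon}/\log n)$ bound. Section 5 strengthens the latter result in both the ratio and the number of rounds. It follows the two-party framework of [CKP17, BCD+19], and the use of error-correcting codes to create a gap in this framework appears in [BCD+19]. Our gadget also uses Knuth's balancing argument [Knu86].

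Building graphs from points on a sphere and analyzing them by isoperimetry is a classical method, used for example by Bollobás and Erdős [BE76] and by Feige and Schechtman [FS02]. Our hub selection runs the set cover algorithm of Grunau et al. [GMRV20] over beep waves [GH13]. Götte et al. [GKSW21] give a related set cover algorithm for the beeping model.

## 2 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\log$ is the binary logarithm. *Layer* $\mathcal L_i$ is the set of nodes at distance $i$ from $s$. A *parent* of $v\in\mathcal L_i$ is a neighbor of $v$ in $\mathcal L_{i-1}$. *Ancestors* and *descendants* are defined by the reflexive and transitive closure of this relation. We let $h$ be the eccentricity of $s$, so $h\le D\le 2h$.

**Model and Setting.** Our algorithm works in the model of [DEG23]. The nodes are anonymous and randomized, and they know a polynomial upper bound on $n$. Destinations wake up spontaneously, and a sleeping node wakes up when it hears a beep.

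In the lower bounds, the nodes may start simultaneously, have identifiers, share random bits, and know $n$ and the bound on the diameter. As usual in the beeping model, they are not told their neighbors or their degrees. We also consider two models that can simulate beeping round by round.

- In a *radio network with collision detection*, a node transmits a message of any length or listens. A listener with zero, one, or several transmitting neighbors receives silence, the message, or a collision symbol, respectively. Again, neighbors and degrees are not given.
- In the *CONGEST* model, the nodes know their neighbors and exchange $O(\log n)$ bits over every edge in every round.

**Tools.** We use the following two procedures.

**Theorem 4 ([DEG23, Sections 4 and 7]).**

1. *In $O(D)$ rounds, all nodes wake up, synchronize their clocks, and learn $h$ and their own layer.*
2. *Afterwards, let $U$ be a set whose members know that they belong to it. The hypergraph bipartite decomposition (HBD) procedure takes $O(\log^3 n)$ rounds, in which only nodes of $U$ beep. It assigns colors $\operatorname{col}(v)$ and color sets $\operatorname{cs}(u)$ from a palette of size $O(\log^2 n)$. Whp, every $v\in U$ that has a parent in $U$ has exactly one parent $u\in U$ with $\operatorname{col}(v)\in\operatorname{cs}(u)$.*

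Let $\mu$ be the uniform probability measure on the unit sphere in $\mathbb R^m$. For a unit vector $y$, let $F(a)=\mu\{x:\langle x,y\rangle\ge a\}$. Besides the standard Chernoff and Hoeffding bounds, we use the following facts.

- **(F1)** $F(a)\le e^{-ma^2/2}$ for $0\le a<1$ [Bal97, Lemma 2.2].
- **(F2)** If two measurable subsets $A,A'$ of the sphere are at Euclidean distance at least $d$, where $d\le 1$, then $\mu(A)\mu(A')\le e^{-md^2/4}$. This is the Brunn–Minkowski inequality for the sectors of the unit ball spanned by $A$ and $A'$, whose Minkowski average lies in the ball of radius $\sqrt{1-d^2/4}$; see [Mat02, Section 14.1].
- **(F3)** A binomial random variable $X$ satisfies $\mathbb P(X\ge R)\le 2^{-R}$ for every $R\ge 6\,\mathbb E X$ [MU05, Theorem 4.4].
- **(F4)** Deciding with probability $2/3$ whether two subsets of a $K$-element universe are disjoint requires $\Omega(K)$ bits of communication, even with shared randomness [KS92, Raz92].

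## 3 Problem Statement and Overview

Fix a nonempty destination set $Y$. A *$Y$-tree* is a tree in $G$ that is rooted at $s$ and contains $Y$, whose leaves are destinations, and whose root paths are shortest paths of $G$. Its *size* is its number of nodes, and $\operatorname{opt}(G)$ is the minimum size of a $Y$-tree.

The *output* of an algorithm is the set of nodes that return $1$. It is *feasible* if it is the node set of a $Y$-tree. This is the tree construction task of [DEG23] with all destinations targeted. An algorithm has *ratio* $\alpha$ on a class of networks if, on each network $G$ in the class, with probability at least $2/3$ its output is feasible and has size at most $\alpha\cdot\operatorname{opt}(G)$.

Section 4 proves the barrier. In its exact form, $\varepsilon$ need not be a constant.

**Theorem 5.** *There are constants $c_0>0$ and $D_0$ for which the following holds. Let $\varepsilon\in(0,1/2]$, let $\delta=c_0\varepsilon^2/\log(1/\varepsilon)$, and let $n$ and $D$ be integers with $D_0\le D\le n^\delta$. Every algorithm with ratio*
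$$c_0\,D^{1/2-\varepsilon}/\log n$$
*on $n$-node networks of diameter between $D/7$ and $D$ needs more than $n^\delta$ rounds. This holds in the beeping model and in radio networks with collision detection.*

Theorem 2 follows by applying Theorem 5 with $\varepsilon/2$. A subconstant choice of $\varepsilon$ gives the following.

**Corollary 6.** *If a beeping algorithm runs in $(D\log n)^{O(1)}$ rounds on all networks, then its ratio on networks of diameter at most $D$ is $\Omega(\sqrt D/\log^4 D)$.*

Section 5 proves the near-quadratic bound.

**Theorem 7.** *There is a constant $\kappa$ for which the following holds for all large $n$. Let $\log n\le\alpha\le\sqrt n$, and suppose that*
$$\Lambda:=(\log n/\log\alpha)^{\kappa\log\alpha}\le n .$$
*Every CONGEST algorithm with ratio $\alpha$ on $n$-node networks of diameter at most $\Lambda$ needs at least $n^2/\Lambda$ rounds.*

For $\alpha=n^\delta$ we have $\Lambda=n^{\kappa\delta\log(1/\delta)}$. This yields Theorem 3, and it shows that $\Lambda=n^{o(1)}$ whenever $\alpha=n^{o(1)}$. The two lower bounds are incomparable: Theorem 7 gives more rounds, but for a ratio far below the square root of the diameter.

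Section 6 presents the algorithm.

**Theorem 8.** *There is a beeping algorithm that runs in $O(D\log^2 n+\log^3 n)$ rounds and whose output is feasible whp. For $D\ge2$, the output has expected size $O(\sqrt{D\log D})\cdot\operatorname{opt}(G)$.*

Theorem 1 follows by Markov's inequality.

## 4 The $\sqrt D$ Barrier

In this section we prove Theorem 5. We construct a set system from spherical caps, turn it into a network, and then plant edges that the algorithm cannot detect.

Let $c_0=10^{-5}$ and let $D_0$ be a sufficiently large constant. Set
$$M=\lfloor D/6\rfloor,\qquad N=\lfloor n/D\rfloor,\qquad p=\frac{\ln M}{\sqrt M},\qquad r=3\log N,$$
$$\gamma=\frac{\varepsilon}{8},\qquad m=\left\lfloor\frac{\ln N}{\ln(20/\gamma)}\right\rfloor,\qquad t=\sqrt{\frac{2\ln M}{m}},\qquad \eta=e^{-m\gamma^2/16}.$$
Since $D_0\le D\le n^\delta$, we have $M\ge D/7$, $N\ge\sqrt n\ge M^2$, and $1/M\le p\le1/2$. Moreover, $\ln(20/\gamma)\le 6\log(1/\varepsilon)$, and so $m\ge\delta\ln n/(24c_0\varepsilon^2)$. It follows that
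$$m\ge100,\qquad t\le 1/4,\qquad \eta\le n^{-3\delta}.\tag{1}$$

**The Set System.** We work on the unit sphere in $\mathbb R^m$. Define $\theta$ by $F(\theta)=p$. By (F1), $F(t)\le1/M$, and hence $0\le\theta\le t$. We first bound the growth of a cap when its threshold is lowered slightly.

**Lemma 9.** $F(\theta-\gamma t)\le pM^{\varepsilon}$.

*Proof.* The density $f=-F'$ is proportional to $(1-a^2)^{(m-3)/2}$. For $|a|\le2t\le1/2$,
$$|(\ln f)'(a)|=\frac{(m-3)|a|}{1-a^2}\le 3mt .$$
Therefore, for $|a|\le t$,
$$F(a)\ge f(a)\int_0^t e^{-3mtv}\,dv=f(a)\,\frac{1-M^{-6}}{3mt}\ge\frac{f(a)}{4mt}.$$
Thus $-(\ln F)'\le4mt$ on $[-t,t]$. Integrating over $[\theta-\gamma t,\theta]$ gives $F(\theta-\gamma t)\le p\,e^{4\gamma mt^2}=pM^{8\gamma}=pM^\varepsilon$. ∎

**Lemma 10.** *There exist a set $Y$ of size $M$, subsets $B_i,K_i\subseteq Y$ for $i\in[N]$, and a reflexive and symmetric relation $\sim$ on $[N]$, with the following properties.*

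1. *$|K_i|\le2rM^{1/2+\varepsilon}$ for every $i$.*
2. *$|B_j\setminus K_i|\le r$ whenever $i\sim j$.*
3. *Every $y\in Y$ belongs to $B_j$ for at least $pN/2$ indices $j$.*
4. *If $S,S'\subseteq[N]$ and no pair $(i,j)\in S\times S'$ satisfies $i\sim j$, then $|S|\,|S'|\le4\eta N^2$.*

*Proof.* Choose points $x_1,\dots,x_N$, and $M$ further points that form $Y$, independently from $\mu$. Let $i\sim j$ if $\|x_i-x_j\|\le\gamma$, and put
$$B_j=\{y\in Y:\langle y,x_j\rangle\ge\theta\},\qquad K_i=\{y\in Y:\langle y,x_i\rangle\ge\theta-\gamma t\}.$$
We bound the probability that each property fails.

*Property 1.* By Lemma 9, $|K_i|$ is binomial with mean at most $M^{1/2+\varepsilon}\ln M$. The claimed bound is at least six times this mean. By (F3), the property fails with probability at most $N2^{-r}=N^{-2}$.

*Property 2.* Condition on $x_1,\dots,x_N$, and let $i\sim j$. If $y\in B_j\setminus K_i$, then $\langle y,x_j-x_i\rangle>\gamma t$. In that case $x_j\ne x_i$, and $y$ has inner product greater than $t$ with the unit vector in direction $x_j-x_i$. For a given $y$, this has probability at most $F(t)\le1/M$. So $|B_j\setminus K_i|$ is binomial with mean at most $1$. By (F3), the property fails with probability at most $N^22^{-r}=1/N$.

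*Property 3.* For a given $y$, the number of such indices has distribution $\operatorname{Bin}(N,p)$. The property fails with probability at most $Me^{-pN/8}\le Me^{-M/8}$.

*Property 4.* Partition the sphere into the Voronoi cells of a maximal $(\gamma/8)$-separated set. Every cell has diameter at most $\gamma/4$. By the usual volume bound, the number of cells is $J\le(1+16/\gamma)^m\le(17/\gamma)^m$.

Let $\nu$ be the empirical measure of $x_1,\dots,x_N$, and let $\Delta=\sum_Q|\nu(Q)-\mu(Q)|$, where $Q$ ranges over the cells. Since $N\ge(20/\gamma)^m$,
$$\mathbb E\Delta\le\sum_Q\sqrt{\mu(Q)/N}\le\sqrt{J/N}\le(17/20)^{m/2}\le\eta/10 .$$
The last step uses $m\ge100$ and $\gamma\le1/16$. Hence $\Delta\le\eta$ with probability at least $9/10$.

Suppose that $\Delta\le\eta$, and consider sets $S,S'$ as in the statement. Let $A$ and $A'$ be the unions of the cells that meet $\{x_i:i\in S\}$ and $\{x_j:j\in S'\}$, respectively. They are at distance at least $\gamma/2$, so (F2) gives $\mu(A)\mu(A')\le\eta$. Thus
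$$|S|\,|S'|/N^2\le\nu(A)\nu(A')\le(\mu(A)+\eta)(\mu(A')+\eta)\le4\eta .$$

The four failure probabilities sum to less than $1$. ∎

**The Networks.** Fix a set system as in Lemma 10, and let $b=\lfloor\sqrt M\rfloor$. The network $G_0$ has source $s$, destination set $Y$, and the following parts.

- For each $i\in[N]$, *trunk* $i$ is a path of $M$ nodes. Its first node is adjacent to $s$, and its last node is called $u_i$.
- For each $j\in[N]$, *branch* $j$ is a path of $b$ nodes. Its first node is called $w_j$, and its last node is adjacent to the destinations in $B_j$.
- The nodes $u_i$ and $w_j$ are adjacent if and only if $i\sim j$.

This uses at most $4NM\le n$ nodes. We add pendant neighbors of $s$ until there are exactly $n$.

Since $\sim$ is reflexive, every $w_j$ lies in layer $M+1$. By Property 3, every destination lies in layer $M+b+1$. Adding edges of the form $u_iw_j$ does not change the layers. With or without such edges, the diameter is between $M\ge D/7$ and $2(M+b+1)\le D$.

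Let $k=\lceil4\sqrt M\rceil$, and choose $I,J_1,\dots,J_k\in[N]$ independently and uniformly. The random network $G_1$ is obtained from $G_0$ by adding those edges among $u_Iw_{J_1},\dots,u_Iw_{J_k}$ that are not already present. Every node has the same identifier and input in $G_0$ and $G_1$.

**Lemma 11.** *We have $\operatorname{opt}(G_0)\ge M^{3/2-\varepsilon}/(2r)$. With probability at least $1-1/M$, we have $\operatorname{opt}(G_1)\le7M$.*

*Proof.* A $Y$-tree of $G_0$ contains each trunk and each branch either entirely or not at all. Suppose that it contains $a$ trunks and $a'$ branches. Each of its branches $j$ hangs from a single trunk $i\sim j$, and the destinations below that branch lie in $K_i\cup(B_j\setminus K_i)$. Properties 1 and 2 give
$$M\le 2rM^{1/2+\varepsilon}a+ra'.$$
Since $b\ge\sqrt M/2$, the size of the tree is at least
$$Ma+ba'\ge\frac{M^{1/2-\varepsilon}}{2r}\left(2rM^{1/2+\varepsilon}a+ra'\right)\ge\frac{M^{3/2-\varepsilon}}{2r}.$$

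By Property 3, the sets $B_{J_1},\dots,B_{J_k}$ fail to cover $Y$ with probability at most $Me^{-pk/2}\le1/M$. If they cover $Y$, then $G_1$ has a $Y$-tree that uses only trunk $I$ and at most $k$ branches. Its size is at most $1+M+kb+M\le7M$. ∎

**Lemma 12.** *Fix an algorithm for radio networks with collision detection, and fix its random bits. With probability at least $1-32\eta kT$ over the choice of $G_1$, every node has the same history on $G_0$ and $G_1$ during the first $T$ rounds.*

*Proof.* Consider one round of the execution on $G_0$, and let $S=\{i:u_i\text{ transmits}\}$. Call a pair $(i,j)$ with $i\not\sim j$ *exposed downwards* if $i\in S$ and $j$ is related to at most one member of $S$.

To count these pairs, let $S_1$ be a uniformly random subset of $S$. Let $S_2$ be the set of indices that are related to no member of $S_1$. An exposed pair $(i,j)$ lies in $S_1\times S_2$ with probability at least $1/4$, because the member of $S$ that is related to $j$, if there is one, differs from $i$. On the other hand, Property 4 gives $|S_1|\,|S_2|\le4\eta N^2$ for every choice of $S_1$. Hence at most $16\eta N^2$ pairs are exposed downwards.

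Symmetrically, let $S'=\{j:w_j\text{ transmits}\}$. Call a pair $(i,j)$ with $i\not\sim j$ *exposed upwards* if $j\in S'$ and $i$ is related to at most one member of $S'$. At most $16\eta N^2$ pairs are exposed upwards.

The execution on $G_0$ does not depend on $G_1$, and each pair $(I,J_\ell)$ is uniform in $[N]^2$. So, with probability at least $1-32\eta kT$, none of these $k$ pairs is exposed in either direction in any of the first $T$ rounds.

In that event, the two executions coincide, by induction on the rounds. If the histories agree before a round, then the same nodes transmit the same messages in it. Suppose that a new edge carries a transmission to a node $v$. Since the corresponding pair is not exposed, $v$ already has two transmitting neighbors in $G_0$. If $v$ listens, it therefore receives the collision symbol in both networks. Every other node has the same transmitting neighbors in both networks. ∎

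*Proof of Theorem 5.* It suffices to treat radio networks. Suppose that an algorithm has ratio $\alpha$ and runs for $T\le n^\delta$ rounds. Run it on $G_0$ and $G_1$ with the same random bits, and consider four events:

- the output on $G_0$ is feasible for $G_0$;
- the output on $G_1$ has size at most $\alpha\cdot\operatorname{opt}(G_1)$;
- $\operatorname{opt}(G_1)\le7M$;
- the two outputs are equal.

Each of the first two fails with probability at most $1/3$. The third fails with probability at most $1/M$, by Lemma 11. The fourth fails with probability at most $32\eta kT\le32n^{-\delta}\le32/D$, by Lemma 12, (1), and $k\le D\le n^\delta$.

Thus all four events hold simultaneously with positive probability, which implies $\operatorname{opt}(G_0)\le7\alpha M$. By Lemma 11,
$$\alpha\ge\frac{M^{1/2-\varepsilon}}{14r}\ge\frac{D^{1/2-\varepsilon}}{42\sqrt7\,\log n}>\frac{c_0D^{1/2-\varepsilon}}{\log n}.\qquad∎$$

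*Proof of Corollary 6.* Take $\varepsilon=1/\log D$ and $n=2^{\lceil\log^4D\rceil}$. Then $n^\delta\ge2^{c_0\log^2D/\log\log D}$. For large $D$, this exceeds both $D$ and the running time of the algorithm. Since $D^{1/2-\varepsilon}=\sqrt D/2$, Theorem 5 gives the claim. ∎

## 5 The Near-Quadratic Lower Bound

In this section we prove Theorem 7. The parameters are independent of those in Section 4.

**The Equality Gadget.** In the following lemma, index $i$ covers a ground set $P$ efficiently through a set $C_i$ of *connectors*. Any other index can use one of these connectors only to cover points that lie mostly in a small set $K_i$.

**Lemma 13.** *Let $m,k,N$ be positive integers with $2k\le m$ and $N\le e^{m/8}$. Put $\beta=me^{-k/64}$ and $Q=m(em/k)^{2k}$. There exist nonempty sets $P$ and $C=\bigcup_{i\in[N]}C_i$ of size at most $Q$, sets $K_i\subseteq P$, and blocks $B(i,c)\subseteq P$ of a common size $z$, for $i\in[N]$ and $c\in C_i$, with the following properties.*

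1. *For every $i$, the blocks $B(i,c)$ with $c\in C_i$ cover $P$, and $|C_i|\,z\le m|P|$.*
2. *$|K_i|\le\beta|P|$ for every $i$.*
3. *$|B(j,c)\setminus K_i|\le\beta z$ whenever $i\ne j$ and $c\in C_i\cap C_j$.*
4. *$\left|\bigcup_{j:\,c\in C_j}B(j,c)\right|\le\beta|P|$ for every $c\in C$.*

*Proof.* A Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of $\{0,1\}^m$. So we can greedily choose words $w_1,\dots,w_N$ at pairwise distance at least $m/4$. Let $w_i^\ell$ denote $w_i$ with its first $\ell$ bits flipped.

An *$a$-assignment* assigns bits to exactly $a$ of the $m$ coordinates. We define the sets as follows.

- $P$ is the set of all $2k$-assignments.
- $C_i$ is the set of pairs $(\ell,q)$ such that $0\le\ell<m$ and $q$ is a $k$-assignment that agrees with $w_i^\ell$.
- For $c=(\ell,q)\in C_i$, the block $B(i,c)$ consists of the $p\in P$ that extend $q$ and disagree with $w_i^\ell$ on all their other $k$ coordinates.
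- $K_i$ consists of the $p\in P$ that, for some $0\le\ell<m$, agree with $w_i^\ell$ on at least $9k/8$ coordinates.

Then $z=\binom{m-k}{k}$, $|P|=\binom m{2k}4^k\le Q$, and $|C|\le m\binom mk2^k\le Q$.

*Property 1.* Fix $p\in P$, and let $g(\ell)$ be the number of coordinates on which $p$ agrees with $w_i^\ell$. Consecutive values of $g$ differ by at most $1$, and $g(m)=2k-g(0)$. Hence $g(\ell)=k$ for some $\ell<m$. If $q$ is the agreeing half of $p$, then $p\in B(i,(\ell,q))$. In addition,
$$|C_i|\,z=m\binom mk\binom{m-k}k=m\binom m{2k}\binom{2k}k\le m|P|.$$

*Property 2.* For a uniform $p\in P$, the number of agreements with a fixed word has distribution $\operatorname{Bin}(2k,1/2)$. It reaches $9k/8$ with probability at most $e^{-k/64}$. Take a union bound over $\ell$.

*Property 3.* Let $c=(\ell,q)$. Both $w_i^\ell$ and $w_j^\ell$ agree with $q$, so they differ on at least $m/4$ of the other $m-k$ coordinates. A uniform $p\in B(j,c)$ is determined by a uniform $k$-subset of these $m-k$ coordinates. On a coordinate in this subset, $p$ agrees with $w_i^\ell$ exactly when the two words differ.

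The number of such agreements is hypergeometric with mean at least $k/4$. By Hoeffding's inequality, it is below $k/8$ with probability at most $e^{-k/32}\le\beta$. If it is at least $k/8$, then together with the $k$ agreements on $q$ we get $p\in K_i$.

*Property 4.* For $c=(\ell,q)$, all these blocks consist of extensions of $q$. Such extensions form at most a $2^{-k}\le\beta$ fraction of $P$. ∎

**The Network.** Let $\pi=|P|$. Alice holds $X\subseteq[N]^2$ and Bob holds $X'\subseteq[N]^2$. We first define a directed graph on weighted *vertices*. The source $s$ has two children $s_A$ and $s_B$, and all three have weight $1$. The remaining vertices form six disjoint levels. In the table, $u,v,u',v'\in[N]$, $c,c'\in C$, and $p,p'\in P$.

| Level | Vertices | Weight | Incoming arcs |
|---|---|---|---|
| 1 | $\langle u\rangle$ | $\pi^2$ | from $s_A$ |
| 2 | $\langle v,c\rangle$ | $z\pi$ | from $\langle u\rangle$ if $(u,v)\in X$ and $c\in C_u$ |
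| 3 | $\langle c,c'\rangle$ | $2$ | from $\langle v,c\rangle$ if $c'\in C_v$ |
| 4 | $\langle v',c,c'\rangle$ with $c'\in C_{v'}$ | $z^2$ | from $\langle c,c'\rangle$ |
| 5 | $\langle u',c,p'\rangle$ with $c\in C_{u'}$ | $z$ | from $\langle v',c,c'\rangle$ if $(u',v')\in X'$ and $p'\in B(v',c')$ |
| 6 | $(p,p')$ | $1$ | from $\langle u',c,p'\rangle$ if $p\in B(u',c)$ |

The destination set is level 6, that is, $Y=P\times P$.

To make every vertex reachable for all inputs, we give each vertex of levels 2 and 5 a private in-neighbor, called its *bypass*. A level-2 bypass is a child of $s_A$ and has weight $\pi^2$. A level-5 bypass is a child of $s_B$ and has weight $\pi^2+z\pi+2+z^2$.

The network $G(X,X')$ replaces every vertex of weight $W$ by a path of $W$ nodes. An arc becomes an undirected edge from the last node of its tail to the first node of its head. Every vertex is reachable from $s$, and all directed paths from $s$ to a given vertex have the same weight. So the shortest paths from $s$ in the network are exactly the paths that follow the arcs. A $Y$-tree therefore corresponds to an arborescence of vertices, and its size is their total weight.

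There are at most $8NQ^2+3$ vertices, each of weight at most $4Q^2$. The network has at most $50NQ^4$ nodes, and its diameter is at most $16Q^2$.

**Lemma 14.** *If $X\cap X'\ne\emptyset$, then $\operatorname{opt}(G(X,X'))\le9m^2\pi^2$. Otherwise, $\operatorname{opt}(G(X,X'))\ge\pi^2/\beta$.*

*Proof.* Suppose that $(u,v)\in X\cap X'$. Take $s$, $s_A$, $\langle u\rangle$, the destinations, and the vertices
$$\langle v,c\rangle,\quad\langle c,c'\rangle,\quad\langle v,c,c'\rangle,\quad\langle u,c,p'\rangle\qquad(c\in C_u,\ c'\in C_v,\ p'\in P).$$
By Property 1, each chosen vertex other than $s$ has a chosen in-neighbor. So the chosen set contains a $Y$-tree. Since $|C_u|,|C_v|\le m\pi/z$, its weight is at most $2+(2+2m+3m^2)\pi^2\le9m^2\pi^2$.

Now suppose that $X\cap X'=\emptyset$, and fix a $Y$-tree. We charge each of the $\pi^2$ destinations to a vertex on its root path, so that a vertex of weight $W$ is charged at most $\beta W$ times. This proves the lower bound.

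If the root path of a destination contains a bypass, we charge the bypass. It leads to a single vertex $\langle v,c\rangle$ or $\langle u',c,p'\rangle$. Every destination below it has its first coordinate in a block with this connector $c$. By Property 4 there are at most $\beta\pi^2$ such destinations, and the bypass has weight at least $\pi^2$.

Every other root path has the form
$$s,\ s_A,\ \langle u\rangle,\ \langle v,c\rangle,\ \langle c,c'\rangle,\ \langle v',c,c'\rangle,\ \langle u',c,p'\rangle,\ (p,p').$$
Here $c\in C_u\cap C_{u'}$, $c'\in C_v\cap C_{v'}$, $p\in B(u',c)$, and $p'\in B(v',c')$. Moreover, $(u,v)\in X$ and $(u',v')\in X'$, so $u'=u$ implies $v'\ne v$. We charge $(p,p')$ according to the following table.

| Case | Charged vertex | Set that contains $(p,p')$ | Bound on its size |
|---|---|---|---|
| $u'\ne u$, $p\in K_u$ | $\langle u\rangle$ | $K_u\times P$ | $\beta\pi^2$ |
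| $u'\ne u$, $p\notin K_u$ | $\langle u',c,p'\rangle$ | $(B(u',c)\setminus K_u)\times\{p'\}$ | $\beta z$ |
| $u'=u$, $p'\in K_v$ | $\langle v,c\rangle$ | $B(u,c)\times K_v$ | $\beta z\pi$ |
| $u'=u$, $p'\notin K_v$ | $\langle v',c,c'\rangle$ | $B(u,c)\times(B(v',c')\setminus K_v)$ | $\beta z^2$ |

The size bounds follow from Properties 2 and 3, and each equals $\beta$ times the weight of the charged vertex. In every row, the displayed set is determined by the charged vertex and its unique root path in the tree. Different rows charge different levels. Hence a vertex of weight $W$ is charged at most $\beta W$ times. ∎

*Proof of Theorem 7.* Set $m=\lceil8\ln n\rceil$ and $k=\lceil64\ln(10\alpha m^3)\rceil$, so that $1/\beta\ge10\alpha m^2$. Since $\log n\le\alpha\le\sqrt n$, we have
$$k=\Theta(\log\alpha)\qquad\text{and}\qquad Q\le(\log n/\log\alpha)^{O(\log\alpha)},$$
with absolute implied constants. Also, $\alpha^\kappa\le\Lambda\le n$. For a large enough constant $\kappa$, it follows that $2k\le m$ and $Q^{20}\le\Lambda\le n$.

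Apply Lemma 13 with $N=\lfloor n/(50Q^4)\rfloor$, and pad $G(X,X')$ to $n$ nodes with pendant neighbors of $s$. The diameter is at most $16Q^2\le\Lambda$.

Alice simulates $s$, $s_A$, the padding, levels 1 and 2, the level-2 bypasses, and the first node of every level-3 vertex. Bob simulates all other nodes. Each player knows all edges incident to the nodes that this player simulates. At most $Q^2+1$ edges join the two sides: the edge $ss_B$ and one edge inside each level-3 vertex.

The players can therefore simulate a $T$-round CONGEST algorithm and compute the size of its output with $O((TQ^2+1)\log n)$ bits. They declare that $X$ and $X'$ intersect if this size is at most $9\alpha m^2\pi^2$. By Lemma 14, they are correct with probability at least $2/3$. By (F4),
$$T=\Omega\!\left(\frac{N^2}{Q^2\log n}\right)=\Omega\!\left(\frac{n^2}{Q^{10}\log n}\right).$$
Since $Q\ge\log n$, this is at least $n^2/Q^{20}\ge n^2/\Lambda$ for large $n$. ∎

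**Remark.** We may instead expand only the level-3 vertices into paths, and place the weight of every other vertex on its incoming arcs. The same proof then gives the $n^2/\Lambda$ bound for $\alpha$-approximating weighted directed Steiner tree in the CONGEST model. Here communication is bidirectional, and the network has constant diameter.

## 6 Small Tree Construction

In this section we prove Theorem 8. We begin by running the wake-up phase of Theorem 4. If $h\le1$, then $Y\cup\{s\}$ is an optimal output, so we assume that $h\ge2$.

**Tracing Paths.** Our first subroutine is the tree construction of [DEG23], confined to a given node set.

**Lemma 15.** *Let $A\subseteq U\subseteq\mathcal L_a\cup\dots\cup\mathcal L_b$, where every node of $U\setminus\mathcal L_a$ has a parent in $U$. Suppose that the nodes know $a$, $b$, and their membership in $A$ and $U$. There is a procedure $\mathrm{Trace}(A,U)$ that takes $O((b-a)\log^2n+\log^3n)$ rounds, in which only nodes of $U$ beep. Whp, there is a map $\varphi$ that sends every node of $U\setminus\mathcal L_a$ to one of its parents in $U$, such that the procedure marks exactly the nodes on the paths $v,\varphi(v),\varphi(\varphi(v)),\dots$ from the nodes $v\in A$ to $\mathcal L_a$.*

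*Proof.* Run the HBD procedure on $U$, and let $\varphi(v)$ be the unique parent $u\in U$ with $\operatorname{col}(v)\in\operatorname{cs}(u)$. Mark the nodes of $A$. For $j=b,\dots,a+1$, allocate one round to each color. Every marked node $v\in\mathcal L_j$ beeps in round $\operatorname{col}(v)$. A node $u\in U\cap\mathcal L_{j-1}$ marks itself if it hears a beep in a round that belongs to $\operatorname{cs}(u)$. This happens exactly when $u=\varphi(v)$ for a marked node $v\in\mathcal L_j$. ∎

**Selecting Hubs.** Let $L=\lceil\sqrt{h\log h}\,\rceil$. For $i\ge0$, *window* $i$ consists of layers $iL,\dots,(i+2)L-1$. Let $Y_0$ be the set of destinations in window $0$. For $i\ge1$, let $Y_i$ be the set of destinations in layers $(i+1)L,\dots,(i+2)L-1$. These sets partition $Y$.

A subset of $\mathcal L_{iL}$ *covers* a destination in $Y_i$ if it contains one of its ancestors. Let $\tau_i$ be the minimum size of a subset that covers all of $Y_i$.

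**Lemma 16.** $\sum_{i\ge1}\tau_i\le\operatorname{opt}(G)/L$.

*Proof.* Fix an optimal tree and an index $i\ge1$. At least $\tau_i$ nodes of $\mathcal L_{iL}$ have a member of $Y_i$ in their subtree. These subtrees are disjoint, and each meets all of the layers $iL,\dots,(i+1)L-1$. So these layers contain at least $L\tau_i$ nodes of the tree. The layer ranges for different values of $i$ are disjoint. ∎

Inside a window, the nodes communicate by waves. In an *up-wave*, some destinations of $Y_i$ *fire*, and the layers take consecutive turns, starting with the deepest. A node beeps in the turn of its layer if it fired or if it heard a beep in the preceding turn. Each node of $\mathcal L_{iL}$ thus learns whether one of its descendants fired. A *down-wave* works in the opposite direction, and informs the descendants of a given subset of $\mathcal L_{iL}$.

Up-waves that start three rounds apart do not interfere, since the neighbors of a node lie in three consecutive layers. Hence $R$ up-waves take $O(L+R)$ rounds.

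The *span* of a node of $\mathcal L_{iL}$ is its number of descendants in $Y_i$ that the current hubs do not cover. A *$\sigma$-test* consists of $R=\Theta(\log n)$ up-waves. In each of them, every uncovered destination fires independently with probability $1-2^{-1/\sigma}$. A node *passes* if at most $0.6R$ of the waves are silent at that node. For a node of span $d$, each wave is silent with probability $2^{-d/\sigma}$. So whp the test is *accurate*: all nodes of span at least $\sigma$ pass, and all nodes of span at most $\sigma/2$ fail.

Let $\hat n\ge n$ be a known power of two with $\log\hat n=O(\log n)$, and let $\sigma_0=2^{\lceil\log h\rceil}$. Algorithm 1 follows the schedule of [GMRV20].

> **Algorithm 1: Selecting the hubs $H_i$ of window $i\ge1$**
>
> Start with $H_i=\emptyset$. For each *stage* $\sigma=\sigma_0,\sigma_0/2,\dots,1$:
>
> 1. All nodes of $\mathcal L_{iL}\setminus H_i$ become candidates.
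> 2. For each *iteration* $j=0,\dots,\log\hat n$:
>    - Run a $\sigma$-test. Candidates that fail stop being candidates.
>    - Independently, with probability $2^j/\hat n$, each candidate joins $H_i$ and stops being a candidate.
>    - A down-wave from $H_i$ informs the covered destinations.

**Lemma 17.** *Algorithm 1 takes $O((L+\log n)\log h\log n)$ rounds. The event $\mathcal E$ that all its tests are accurate holds whp. On this event, $H_i$ covers $Y_i$. Moreover,*
$$\mathbb E\big[|H_i|\cdot\mathbf 1_{\mathcal E}\big]\le6|Y_i|/h+12\lceil\log h\rceil\,\tau_i .$$

*Proof.* There are $O(\log h\log n)$ iterations of $O(L+\log n)$ rounds each, and $\mathcal E$ holds whp by a union bound.

If the tests of stage $\sigma$ are accurate, then all spans are below $\sigma$ when the stage ends. Indeed, spans never increase. A node whose final span is at least $\sigma$ would have passed every test and joined $H_i$ by the last iteration, which would make its span $0$. For $\sigma=1$, this shows that $H_i$ covers $Y_i$.

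Fix a stage $\sigma$ and condition on the history before it. Let $W_\sigma$ be the set of destinations in $Y_i$ that are uncovered at its start. For $y\in W_\sigma$, let $X_y$ be the number of ancestors of $y$ that join $H_i$ in the iteration in which $y$ becomes covered. Put $X_y=0$ if $y$ stays uncovered throughout the stage. We claim that $\mathbb EX_y\le3$.

If $y$ is uncovered just after the test of iteration $j$, let $\lambda_j$ be $2^j/\hat n$ times its number of candidate ancestors at that time. Otherwise, let $\lambda_j=0$. Then $\mathbb EX_y=\sum_j\mathbb E\lambda_j$ and $\lambda_0\le1$. Since candidates only drop out, $\lambda_{j+1}\le2\lambda_j$.

Let $\mathcal F_j$ be the history up to and including the test of iteration $j$. Given $\mathcal F_j$, an uncovered $y$ stays uncovered in that iteration with probability at most $e^{-\lambda_j}$. Therefore
$$\mathbb E[\lambda_{j+1}\mid\mathcal F_j]\le2\lambda_je^{-\lambda_j}\le2(1-e^{-\lambda_j})\le2\,\mathbb P(y\text{ becomes covered in iteration }j\mid\mathcal F_j).$$
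The events on the right are disjoint for different $j$, so $\mathbb EX_y\le1+2$, as claimed.

On $\mathcal E$, each hub selected in stage $\sigma$ has span above $\sigma/2$ when it is selected. So the stage selects at most $(2/\sigma)\sum_{y\in W_\sigma}X_y$ hubs. The conditional expectation of this quantity is at most $6|W_\sigma|/\sigma$.

For $\sigma=\sigma_0$, this is at most $6|Y_i|/h$. For each of the $\lceil\log h\rceil$ later stages, only histories with accurate tests contribute to $\mathbb E[|H_i|\cdot\mathbf 1_{\mathcal E}]$. After such a history, all spans are below $2\sigma$. Since $\tau_i$ nodes suffice to cover $Y_i$, we get $|W_\sigma|\le2\sigma\tau_i$. The stage therefore contributes at most $12\tau_i$. ∎

**Building the Tree.** Algorithm 2 connects the destinations to the hubs and the hubs to the source. It then extracts a tree from the union of these paths.

> **Algorithm 2: Small tree construction**
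>
> 1. For $\ell=0,1,2$, do the following concurrently in all windows $i\equiv\ell\pmod 3$:
>    - Compute $H_i$ by Algorithm 1, except that $H_0=\{s\}$.
>    - Use a down-wave to identify the set $U_i$ of descendants of $H_i$ in window $i$.
>    - Let $Z_i$ be the set marked by $\mathrm{Trace}(Y_i,U_i)$, run on the layers of window $i$.
> 2. Let $Z$ be the set marked by $\mathrm{Trace}(\bigcup_iH_i,V)$, run on all layers.
> 3. Let $U=Z\cup\bigcup_iZ_i$. Output the set marked by $\mathrm{Trace}(Y,U)$, run on all layers.

*Proof of Theorem 8.* Windows $i$ and $i+3$ are separated by $L$ layers, so the concurrent executions in Step 1 do not interfere. Since $L\le h\le D$, Theorem 4 and Lemmas 15 and 17 bound the number of rounds by $O(D\log^2n+\log^3n)$.

Whp, all tests are accurate and all calls to Trace succeed. Assume that this happens. Then $Y_i\subseteq U_i$, and $Z_i$ is a union of paths from the destinations in $Y_i$ to $H_i$. The set $Z$ contains a path from every hub to $s$. Hence $Y\subseteq U$, and every node of $U\setminus\{s\}$ has a parent in $U$. By Lemma 15, the output is a union of shortest paths from the destinations to $s$ that all follow one map $\varphi$. It is therefore feasible.

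Each path in $Z_i$ has at most $2L$ nodes, so the output has size at most
$$|U|\le2L|Y|+1+h\sum_{i\ge1}|H_i| .$$
We may take the failure probability to be at most $1/n$, so failures add at most $1$ to the expected size. By Lemmas 16 and 17, the expected size of the output is at most
$$2+(2L+6)|Y|+\frac{12h\lceil\log h\rceil}{L}\operatorname{opt}(G).$$
Since $|Y|\le\operatorname{opt}(G)$ and $L=\lceil\sqrt{h\log h}\,\rceil$, this is $O(\sqrt{D\log D})\cdot\operatorname{opt}(G)$. ∎
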